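# On the Evaluation Complexity of Systems of Generalized Mixed Equilibrium Problems: The Contraction Iteration Is Nearly Optimal in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Mahdioui and Chadli solve a System of Generalized Mixed Equilibrium Problems (SGMEP) with set-valued couplings by an iteration with contraction ratio $\Lambda<1$. If $\Lambda\le 1-\varepsilon$ and the constraint sets lie in Euclidean unit balls, accuracy $\varepsilon$ is reached after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations of the couplings. For single-valued couplings in fixed dimension, $O(\log\varepsilon^{-1})$ evaluations suffice. We show that this speed-up disappears when the values are compact, possibly nonconvex sets. For every $\alpha<1$ there is a dimension, depending only on $\alpha$, in which every randomized method needs more than $\varepsilon^{-\alpha}$ evaluations for all small $\varepsilon$, even though an evaluation returns entire sets. The same bound holds for Nadler's fixed point theorem on a Euclidean ball.

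## 1. Introduction and the Problem Statement

The equilibrium problem of Blum and Oettli [1] includes optimization, fixed point problems and variational inequalities. Coupled systems of variational-like inequalities were treated by the auxiliary principle in [2, 3]. Mahdioui and Chadli [4] carried this approach over to strongly monotone bifunctions that need not be Lipschitz. Their algorithm follows one branch of each set-valued coupling, as in Nadler's theorem [5], and it becomes slow when its contraction ratio is close to one. We ask whether this slowness is unavoidable when the dimension is fixed.

For $i\in\{1,2\}$, let $K_i$ be a nonempty closed convex subset of the unit ball of a Euclidean space $X_i$. Let $R_i:K_1\rightrightarrows X_1$ and $A_i:K_2\rightrightarrows X_2$ have nonempty compact values. Consider also $N_i:X_1\times X_2\to X_i$, $\eta_i:X_i\times X_i\to X_i$, $F_i,\psi_i:K_i\times K_i\to\mathbb R$ and $w_i\in X_i$. Problem (SGMEP) asks for $\bar x_i\in K_i$, $\bar u_i\in R_i(\bar x_1)$ and $\bar v_i\in A_i(\bar x_2)$ such that, for $i=1,2$,

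$$F_i(\bar x_i,y)+\langle N_i(\bar u_i,\bar v_i)-w_i,\eta_i(y,\bar x_i)\rangle+\psi_i(\bar x_i,y)-\psi_i(\bar x_i,\bar x_i)\ge0\quad\forall y\in K_i.\tag{1.1}$$

We use the following hypotheses.

- **(H1)** $F_i(x,x)=0$ and $F_i(x,y)+F_i(y,x)\le-\sigma_i|x-y|^2$ with $\sigma_i>0$. Moreover, $F_i$ is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$.
- **(H2)** $\psi_i$ is continuous and convex in $y$, and $\psi_i(x,x)+\psi_i(y,y)\ge\psi_i(x,y)+\psi_i(y,x)$.
- **(H3)** $\eta_i$ is affine in its first argument, $\eta_i(x,y)=-\eta_i(y,x)$, and $|\eta_i(x,y)|\le\tau_i|x-y|$.
- **(H4)** $N_i$ is $\beta_i$-Lipschitz in its first argument and $\xi_i$-Lipschitz in its second. The mappings $R_i$ and $A_i$ are respectively $k_i$- and $\mu_i$-Lipschitz for the Hausdorff metric. With $\theta_i=\tau_i\beta_ik_i/\sigma_i$ and $\vartheta_i=\tau_i\xi_i\mu_i/\sigma_i$,

$$\Lambda:=\max\{\theta_1+\theta_2,\ \vartheta_1+\vartheta_2\}\le1-\varepsilon.\tag{1.2}$$

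These are the assumptions of [4, Theorem 3.5], except that the convexity of $\psi_i$ is placed on the test variable of (1.1).

A *method* knows $\varepsilon$ and all data except $R_i$ and $A_i$. An *evaluation* at $(x_1,x_2)$ returns the four sets $R_i(x_1)$, $A_i(x_2)$ in full. Evaluation points may be chosen adaptively and at random, and all other computation is free. The method *succeeds* if its output is within $\varepsilon$ of the pair $(\bar x_1,\bar x_2)$ of some solution, for the norm $|x_1|+|x_2|$.

Our main result, Theorem 3.8, says that for each $\alpha<1$, in a dimension depending only on $\alpha$, success with probability $1/2$ requires more than $\varepsilon^{-\alpha}$ evaluations when $\varepsilon$ is small.

### 1.1. Some Special Cases

1. For single-valued couplings, (1.1) reduces to a Euclidean contraction (Remark 3.2). Ellipsoid methods [6, 7] then need only $O(\log\varepsilon^{-1})$ evaluations in fixed dimension. Logarithmic bounds also hold for single-valued contractions in every $\ell_p$ norm [8, 9]. Lower bounds of order $\varepsilon^{-1}$ for single-valued mappings, such as those in [10], need a dimension that grows as $\varepsilon\to0$.

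2. Let $K_1$ be the unit ball of $\mathbb R^d$ and $K_2=[-1,1]$. Take $F_i(x,y)=\langle x,y-x\rangle$, $\eta_i(y,x)=y-x$, $\psi_i=0$, $w_i=0$, $N_1(u,v)=-u$ and $N_2=0$. Let $R_1=\Phi:K_1\rightrightarrows K_1$, and let the other couplings equal $\{0\}$. Then (1.1) becomes $\bar x_2=0$ and
$$\bar x_1\in\Phi(\bar x_1),\tag{1.3}$$
which is Nadler's problem. Vlatakis-Gkaragkounis and Xiong [11] recently proved CLS-completeness for a circuit formulation of Nadler's problem in which the metric belongs to the input.

Section 2 associates nonexpansive mappings with certain curves, called routes. Section 3 gives the upper bound, builds a recursive random network of routes, and derives the lower bound from it. Section 4 discusses the scope of the result.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $Y=\mathbb R^n$, $Q=[-1,1]^n$, and $\Pi$ for the projection onto $Q$. We shall use Kirszbraun's theorem [12].

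**Lemma 2.1.** *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

*Definition 2.2.* A *route* is a continuous, piecewise affine mapping $t\mapsto(b(t),v(t),\lambda(t))\in Y\times Y\times\mathbb R$ satisfying

$$-\dot\lambda\ge|\dot b-v|^2+\|\dot v\|_1\quad\text{a.e.}\tag{2.1}$$

We call $t$ the *time*, $b$ the *position*, $v$ the *slope* and $\lambda$ the *level*. The *value* of the route at $(t,y)\in\mathbb R\times Y$ is the pair $(a,q)$ given by

$$q=\Pi(b(t)-y),\qquad a=\lambda(t)-\langle v(t),q\rangle.\tag{2.2}$$

Thus a route must spend level whenever it changes its slope or departs from the velocity given by its slope.

**Lemma 2.3.** *Let $L\ge2$ and $T\ge1$. Consider a route that is constant on $(-\infty,0]$ and on $[T,\infty)$, with $\lambda(T)=0$ and $\lambda,|\dot\lambda|,|v|^2\le L^5$. Let $\rho\ge L^6T$, and let $B:Y\to\mathbb R^d$ be linear with $B^\top B=2I$. Put $t(x)=L^{-6}(2\rho-|x|)$ and*

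$$D(x)=a\nabla t(x)+Bq,\tag{2.3}$$

*where $(a,q)$ is the value at $(t(x),B^\top x)$. Then the term $a\nabla t(x)$ has norm at most $1/L$ and vanishes for $|x|\le\rho$. Moreover, $x\mapsto x+D(x)/9$ is nonexpansive.*

*Proof.* Let primes denote derivatives along a Lipschitz curve $(t,y)$; the following relations hold almost everywhere. Put $\kappa=-\dot\lambda+\langle\dot v,q\rangle$ and $E=\kappa t'^2+|q'|^2$. By (2.1), $|\dot b-v|^2\le\kappa\le2L^5$. We have $a'=-\kappa t'-\langle v,q'\rangle$, and firm nonexpansiveness of $\Pi$ gives $|q'|^2\le\langle q',\dot bt'-y'\rangle$. Hence

$$a't'+\langle q',y'\rangle\le-E+\langle q',\dot b-v\rangle t'\le-\tfrac12E,\qquad a'^2\le3L^5E.\tag{2.4}$$

In particular, $a$ is nonincreasing in $t$ for fixed $y$. By (2.1), $v=0$ on the two half-lines where the route is constant. Therefore $0\le a\le L^5$, and $a=0$ for $t\ge T$. This proves the first assertion.

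Now let $x$ run along a segment. For $|x|>\rho$, put $\gamma=aL^{-6}/|x|\le1$, and let $x'_\perp$ be the component of $x'$ orthogonal to $x$. For $|x|\le\rho$, put $\gamma=0$. Then $D'=a'\nabla t+Bq'-\gamma x'_\perp$, and (2.4) yields

$$\langle D',x'\rangle\le-\tfrac12E-\gamma|x'_\perp|^2,\qquad |D'|^2\le9E+3\gamma|x'_\perp|^2\le-18\langle D',x'\rangle.$$

Consequently $|x'+D'/9|\le|x'|$. $\square$

*Definition 2.4.* A *network* is a possibly infinite directed graph with a distinguished source and distinguished sinks. Each node carries a time in $[0,T]$, a position, a slope, and a nonempty closed interval of levels. The endpoints of this interval are the node's *floor* and *ceiling*. Distinct nodes may carry the same data.

Each arc advances time by at least $1$, and position and slope are interpolated affinely along it. Its *cost* is its duration multiplied by the maximum of $|\dot b-v|^2+\|\dot v\|_1$. A *traversal* of an arc chooses a level in the interval of each endpoint, with a decrease at least equal to the cost, and interpolates these levels affinely. The *routes of the network* are the continuous concatenations of traversals from the source to a sink.

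The network is *sound* if:

- every node other than a sink has an outgoing arc along which the floor decreases by at least the cost;
- every node other than the source has an incoming arc along which the ceiling decreases by at least the cost.

*Remark 2.5.* In a sound network every traversal is part of a route. Indeed, it can be continued forward through floors and backward through ceilings.

## 3. Upper and Lower Bounds on the Number of Evaluations

The upper bound is the contraction estimate of [4], written for the limiting form of their algorithm.

**Proposition 3.1.** *Under (H1)–(H4), a deterministic method succeeds with $\lceil2\varepsilon^{-1}\ln(2/\varepsilon)\rceil$ evaluations, in every dimension.*

*Proof.* Replace $N_i(\bar u_i,\bar v_i)$ in (1.1) by a fixed vector $z$. This gives a monotone equilibrium problem on a compact convex set, which has a solution $S_i(z)$ by [1]. Adding the inequalities for two vectors shows that the solution is unique and that $S_i$ is $\tau_i/\sigma_i$-Lipschitz.

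Start from any $x^0\in K_1\times K_2$, $u_i^0\in R_i(x_1^0)$ and $v_i^0\in A_i(x_2^0)$. Set $x_i^{\nu+1}=S_i(N_i(u_i^\nu,v_i^\nu))$. Choose $u_i^{\nu+1}\in R_i(x_1^{\nu+1})$ nearest to $u_i^\nu$, and $v_i^{\nu+1}\in A_i(x_2^{\nu+1})$ nearest to $v_i^\nu$. By (H4), each increment of $x^\nu$ is at most $\Lambda$ times the preceding one. Thus all the sequences converge, their limit solves (1.1), and the error of $x^\nu$ is at most $4e^{-\varepsilon\nu}/\varepsilon$. $\square$

*Remark 3.2.* (1) Algorithm 3.4 of [4] has the same order of complexity if its auxiliary operators are identities and $\rho_i^\nu=\nu/\sigma_i$. For $\varepsilon\le1/2$, estimates (3.25)–(3.29) there bound its $\nu$th ratio by $(1-\varepsilon)(1+3/\nu)$.

(2) Suppose that the couplings are single-valued. Increase the off-diagonal entries of $\left(\begin{smallmatrix}\theta_1&\vartheta_1\\ \theta_2&\vartheta_2\end{smallmatrix}\right)$ by $\varepsilon/2$ and symmetrize the result by diagonal scaling. This shows that the iteration map is a $(1-\varepsilon/2)$-contraction for the Euclidean norm with square $(\theta_2+\varepsilon/2)|x_1|^2+(\vartheta_1+\varepsilon/2)|x_2|^2$. The method of [7] therefore succeeds with $O(\log\varepsilon^{-1})$ evaluations in fixed dimension.

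For the lower bound we hide the solutions at the end of an unpredictable path, an idea that goes back to Aldous [13] and to Hirsch, Papadimitriou and Vavasis [14]. The difficulty is that, by (2.1), every unpredictable shift consumes level.

We overcome this by surrounding a route with a *screen* of other routes. The screen makes the region from which the route can be detected about $L$ times narrower, so that shifts large enough to hide it become $L^2$ times cheaper. A method could follow the screen instead. However, the screen has a slightly higher level, which it spends on a detour that is equally hard to follow. Both parts are built recursively.

Fix an integer $J\ge1$. From now on, $C$ denotes constants depending only on $J$, and $L$ is an integer that is sufficiently large in terms of $J$. Split $Y=Y_J$ into coordinate blocks by

$$Y_{-1}=\{0\},\qquad Y_0=Z_0,\qquad Y_j=Y_{j-1}\oplus Z_j\oplus U_j,$$

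where $\dim Z_j=J+1$ and $\dim U_j=(3J+14)\dim Y_{j-1}$. Let $\pi_j$ be the projection onto $Y_j$, and put

$$h=L^{-J-2},\qquad T_j=(8L)^jL^9,\qquad\omega_0=1,\qquad\omega_j=2\omega_{j-1}+6.$$

*Construction 3.3.* A *passage* is a piece of network specified by:

- a *rank* $j\ge0$ and a *depth* $m\ge0$, with $j+m\le J$;
- an *entrance* node with time $t_0$, position $b_0$ and slope $v_0\in Q\cap h\mathbb Z^n$;
- a *profile*
$$f(v)=\tfrac12|v|^2+\tfrac12\sum_{i=1}^m|v-v^i|^2+\text{constant},\qquad v^i\in Q.\tag{3.1}$$

The entrance has floor $f(v_0)$. The passage ends at finitely many *exits* at time $t_0+T_j$. Each node receives an integer *index* $\iota$, and its ceiling is $L^5-L^3\iota$. Set

$$r=L^{-m},\qquad\Delta=(r/L)^2,\qquad\delta=(r/L^2)^2,\qquad\mathcal V=(v_0+Y_{j-1})\cap Q\cap h\mathbb Z^n.$$

The *offset* of a position $b$ at time $t$ is $b-b_0-(t-t_0)v_0$. Its component in $Y_{j-1}$ is denoted by $z$. Its components in $Z_j$ and $U_j$ are called its *address* and its *room*.

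A *move* is an arc of constant slope $v$ and duration $\tau\ge L^9$, whose displacement is $\tau v$ plus a *shift* of supremum norm at most $L^2r$. Its cost is at most $nr^2L^{-5}\le\delta$.

Every passage has its own *keys*, which are uniformly distributed in the unit cube $[0,1]^{J+1}$ of $Z_j$. All keys are independent.

**Rank zero.** There is one key $\zeta$ and one move, with shift $Lr\zeta$. The exit has floor $f(v_0)-\delta$, and its index exceeds that of the entrance by one.

**Rank $j\ge1$.** There are keys $\zeta_1,\dots,\zeta_L$, and we put $\zeta_0=0$ and $s=(\omega_{j-1}+3)T_{j-1}$. Consider the pairs $(z,v)$ with $z\in Y_{j-1}\cap h\mathbb Z^n$, $\|z\|_\infty\le14Ls$ and $v\in\mathcal V$. Their number is at most $(CL^{3J+13})^{\dim Y_{j-1}}\le L^{\dim U_j}$. Assign to them distinct rooms in $Lr\{0,\dots,L-1\}^{\dim U_j}$, independently of the keys.

The passage consists of $L$ *stages*, each having eight steps of duration $T_{j-1}$. In stage $l$, put

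$$g=f-6(l-1)\delta,\qquad M=14(l-1)s.$$

The initial nodes of the stage have slopes in $\mathcal V$, floor $g(v)$, address $Lr\zeta_{l-1}$, room $0$, and $\|z\|_\infty\le M$. One of them is *marked*. For $l=1$, the only initial node is the entrance.

**(a)** At the end of step 1, create two kinds of nodes, with address $Lr\zeta_{l-1}$, room $0$, and every slope in $\mathcal V$:

- *core nodes*, for all $z\in Y_{j-1}\cap h\mathbb Z^n$ with $\|z\|_\infty\le M+s$;
- *cover nodes*, for all $z\in Y_{j-1}$ with $\|z\|_\infty\le M+7s$.

Join each initial node to a core node by a move whose shift rounds $z$ to the grid. Also join the marked node to every core and cover node by a *feeder*. A feeder consists of three arcs of durations $1$, $T_{j-1}-2$ and $1$. Its position moves with constant velocity, and this velocity is the slope at its two intermediate nodes.

**(b)** In step 2, move each core node into the room assigned to it. Move each cover node into every one of these rooms. The shifts lie in $U_j$.

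**(c)** Consider a core node of slope $\bar v$. The end of its move is the entrance of an *inner passage* of rank $j-1$, depth $m+1$ and profile

$$\bar f(v)=g(v)-2\delta+\tfrac12|v-\bar v|^2.$$

This passage occupies step 3. Let $\zeta'$ be its last key. In step 4, each of its exits makes a move with shift $(L-1)r\zeta'$, called an *amplifier*. Meanwhile, every cover node brought into the room continues through steps 3 and 4 along one arc of constant slope and zero shift. These arcs form the *screen* of the room.

**(d)** In step 5, each end of a screen arc makes a move which rounds $z$ to the grid and enters the room assigned to the resulting pair $(z,v)$. Moves with the same resulting pair end at the same node. This node is the entrance of a *detour*, a passage of rank $j-1$, depth $m$ and profile $g+\Delta-2\delta$. The detour occupies step 6.

**(e)** Each end of an amplifier, during step 5, and each exit of a detour, during step 7, makes a move with shift $Lr(\zeta_l-\zeta_{l-1})$. We call it a *transfer*. Each transfer of step 5 also has a duplicate with the same endpoint, starting from the end of the screen arc that has the same position and slope as its starting node.

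Every transfer is followed by a *return*, a move that cancels the room and lasts until the end of step 8. The ends of the returns are the initial nodes of the next stage, or the exits if $l=L$. Mark one that follows a transfer of step 5.

If the marked initial node has index $\iota$, floors and indices are assigned as follows. Functions are evaluated at the node's slope, and "next" means one more than the index of its only predecessor.

| Nodes | Floor | Index |
|---|---|---|
| Intermediate nodes of a feeder | $2L^3$ | $\iota+1$, then $\iota+2$ |
| Core nodes | $g-\delta$ | $\iota+3$ |
| Cover nodes | $g+\Delta$ | $\iota+3$ |
| Start and end of a screen arc | $g+\Delta-\delta$ | $\iota+4$, then $\iota+5$ |
| Entrance of an inner passage | $g-2\delta$ | $\iota+6$ |
| End of an amplifier | $\bar f-2\delta$ | next |
| Entrance of a detour | $g+\Delta-2\delta$ | $\iota+6$ |
| End of a transfer | $g-5\delta$ | $\iota+6$ in step 5; next in step 7 |
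| End of a return | $g-6\delta$ | next |

**The whole network.** Take the *main passage* of rank $J$ and depth $0$, with $t_0=1$, $b_0=v_0=0$, entrance index $0$, and $f(v)=\frac12|v|^2+3n$. Denote its last key by $\zeta^*$. Join a source to its entrance; the source has time $0$, position and slope $0$, and the single level $L^5$. Join every exit to a sink at time $T=T_J+2$, with the same position, slope $0$, and the single level $0$. Extend the routes by constants outside $[0,T]$.

**Lemma 3.4.** *The construction is well defined. Each passage, together with all its subpassages, has the following properties.*

1. *Offsets lie in $Y_j$ and have supremum norm at most $\omega_jT_j$. Slopes lie in $v_0+Y_{j-1}$ and have norm at most $CL$.*
2. *Exits have slopes in $\mathcal V$ and offsets in $Lr\zeta+Y_{j-1}$, where $\zeta$ is the last key.*
3. *A node of slope $v$ has floor at least $f(v)-\Delta$.*
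4. *Indices exceed the entrance index by an amount between $0$ and $8jL+1$.*

*The whole network is sound, and its routes satisfy the hypotheses of Lemma 2.3.*

*Proof.* We use induction on the rank, the case $j=0$ being immediate.

Along a move or a subpassage, $z$ changes by at most $s$ per step in supremum norm. Thus inner passages and amplifiers stay in $\|z\|_\infty\le M+4s$, and the entire stage stays in $\|z\|_\infty\le M+14s$. Tracing a screen arc backward gives the following fact.

> $(*)$ At every time in steps 3 and 4, each position in the room with address $Lr\zeta_{l-1}$ and $\|z\|_\infty\le M+4s$ lies on a screen arc of each slope in $\mathcal V$.

Hence all nodes required by the construction exist. Since $14Ls\le\omega_jT_j$ and feeders have velocity at most $CL$, assertions 1 and 2 follow.

An inner passage has its own $\Delta$ equal to our $\delta$, so its floors are at least $\bar f-\delta$. Floors in a detour are at least $g-2\delta$. The constants in the profiles are bounded by $C$, so $2L^3\ge f(v)$ on feeders. The table and $6L\delta\le\Delta$ now give assertion 3. The marked index increases by $7$ per stage, which gives assertion 4 by induction.

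All arcs have cost at most $CL^2\le L^3$, and all level intervals are nonempty and contained in $[0,L^5]$.

Along each move other than a screen arc, the floor decreases by at least $\delta$. Screen arcs and the middle arcs of feeders have zero cost and constant floor. The floor $2L^3$ pays for the last arc of a feeder. Exits of the main passage have floor at least $3n-1$, while the arcs to the sinks cost at most $2n$. This gives the forward condition of soundness.

For the backward condition, every node of the main passage except its entrance has a predecessor of smaller index. For the end of a transfer in step 5, this predecessor is the start of the duplicate. The conditions involving the source and the sinks are immediate.

Finally, arcs last at least one unit of time, so $|\dot\lambda|\le L^5$. $\square$

The next lemma explains the role of the screen.

**Lemma 3.5.** *In part (c), let $(a,q)$ be the value at $(t,y)$ of a traversal in the inner passage or of one of its amplifiers. If*

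$$|\pi_{j-1}(q-\nabla g(\bar v))|\ge3Jr/L,\tag{3.2}$$

*then $(a,q)$ is also the value at $(t,y)$ of a traversal of a screen arc.*

*Proof.* Let $(b,v,\lambda)$ be the state at time $t$. By Lemma 3.4 and the convexity of $\bar f$, we have $\lambda\ge\bar f(v)-2\delta$.

Put $G(v)=g(v)-\langle v,q\rangle$, and let $v^*$ minimize $G$ on $v_0+Y_{j-1}$. By (3.1),

$$\pi_{j-1}v^*=\frac{\pi_{j-1}(q+v^1+\dots+v^m)}{m+1},\qquad \bar v-v^*=\frac{\pi_{j-1}(\nabla g(\bar v)-q)}{m+1}.$$

Thus $v^*\in Q$. Since $m+1\le J$, condition (3.2) gives $|\bar v-v^*|\ge3r/L$. Therefore

$$a\ge G(v)+\tfrac12|v-\bar v|^2-4\delta\ge G(v^*)+\tfrac14|\bar v-v^*|^2-4\delta\ge G(v^*)+\Delta.$$

A nearest point $v'\in\mathcal V$ to $v^*$ satisfies $G(v')\le G(v^*)+Ch^2\le G(v^*)+\delta$. Hence $\lambda':=a+\langle v',q\rangle$ is at least $g(v')+\Delta-\delta$, which is the floor of the screen arcs of slope $v'$.

Both ends of the given arc have index at least $\iota+6$. Consequently,

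$$\lambda'\le\lambda+\|v'-v\|_1\le L^5-L^3(\iota+6)+CL\le L^5-L^3(\iota+5).$$

By $(*)$, a screen arc of slope $v'$ passes through $b$ at time $t$. It has zero cost, so it can be traversed at the constant level $\lambda'$. This traversal has value $(a,q)$. $\square$

Let $V(t,y)$ be the set of values $(a,q)$ at $(t,y)$ of all routes of the network for which $q\in\operatorname{int}Q$.

**Lemma 3.6.** *A randomized method that makes fewer than $L^J$ queries to $V$ locates $L\zeta^*$ to within $1$ in supremum norm with probability at most $C/L$.*

*Proof.* **Exposed values.** Call a value of a traversal *exposed* if $q\in\operatorname{int}Q$ and (3.2) fails for every inner passage that contains the arc or whose amplifier it is. By Remark 2.5, all traversals contribute to $V$. Applying Lemma 3.5 to the outermost passage for which (3.2) holds shows that, for $0\le t\le T$, the set $V(t,y)$ consists exactly of the exposed values. We regard an arc as active on the half-open interval from its starting time to its ending time.

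For each passage there is a vector $q_0$ such that all its exposed values satisfy

$$\|\pi_j(q-q_0)\|_\infty\le3Jr.$$

Indeed, take $q_0=0$ for the main passage and $q_0=\nabla g(\bar v)$ for an inner passage, and let a detour inherit $q_0$ from its parent.

The vectors $q_0$, $v_0$ and $\pi_jb_0$ do not depend on any key. For an exposed value, $q=b-y$. Hence an arc of the passage can contribute only if

$$\big\|\text{offset}-\pi_j\big(y+q_0-b_0-(t-t_0)v_0\big)\big\|_\infty\le3Jr.\tag{3.3}$$

The point with which the offset is compared is determined by the query. Amplifiers obey the version of (3.3) belonging to their inner passage.

**A simulated oracle.** We answer queries while disclosing keys gradually. A passage is *finished* when the procedure below discloses its last key. Its *current stage* is the first stage whose key $\zeta_l$ is undisclosed.

For $t<1$, give the true answer, which involves no key. For $t\ge1+T_J$, answer the empty set. Otherwise apply the following procedure to the main passage.

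In a passage of rank zero, disclose its key and give its true contribution. In a passage of positive rank, distinguish three cases.

1. If $t$ belongs to a stage before the current one, give the true contribution of that stage.
2. If $t$ belongs to a later stage, give no contribution.
3. If $t$ belongs to the current stage, give the true contributions of parts (a) and (b), of the screens, and of the moves in (d). Ignore amplifiers, transfers and returns. Since distinct rooms are more than $6Jr$ apart, (3.3) allows at most one room. If that room contains a subpassage active at time $t$, apply the procedure to it.

Whenever a subpassage of a current stage $l$ is finished, also disclose $\zeta_l$ and all keys of all subpassages of that stage. Repeat this rule upward if $l=L$.

Every simulated answer depends only on disclosed keys. The choice of keys to disclose depends only on the queries. Thus, conditionally on the method's randomness and the disclosed keys, the remaining keys are independent and uniform.

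Each query directly finishes at most one passage of rank zero. To finish a passage of rank $j$, one must finish a subpassage in each of its $L$ stages. By induction this takes at least $L^j$ queries. Therefore $\zeta^*$ remains undisclosed throughout.

**Errors of the simulation.** An omitted exposed value can arise only in the following ways.

- In case 2, with $t$ in stage $l$, both $\zeta_{l-1}$ and $\zeta_l$ are undisclosed. At time $t$, the address has at most three possible values. Each has the form $Lr((1-\theta)\zeta_{l-1}+\theta\zeta_l)$, with $\theta\in[0,1]$ determined by $t$.
- A return in case 3 has address $Lr\zeta_l$, with $\zeta_l$ undisclosed.
- A contributing amplifier or transfer in case 3 lies in the unique allowed room. The last key $\zeta'$ of the corresponding subpassage is undisclosed. All transfers in that room have $Z_{j-1}$-position equal to the same known vector plus $Lr\zeta'$, and the tolerance in (3.3) is $3Jr$. For amplifiers, the coefficient of $\zeta'$ is a known number in $[r,Lr]$, and the tolerance is $3Jr/L$.
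- For $t\ge1+T_J$, every position has $Z_J$-component $L\zeta^*$, and $\|b-y\|_\infty<1$ is required.

In each event, after conditioning on the other keys, an undisclosed key must lie in a prescribed cube of side at most $12J/L$. There are at most $C$ such events per query. The simulation therefore makes an error with total probability at most

$$L^J\cdot C(12J/L)^{J+1}\le C/L.$$

In the simulation, the final estimate of $L\zeta^*$ is correct with probability at most $(2/L)^{J+1}$. $\square$

We now turn the network into a contraction. The values with $q\in\partial Q$, which $V$ omits, will be concealed by other branches of the same mapping.

**Theorem 3.7.** *For every $\alpha\in(0,1)$ there are $d_0$ and $\varepsilon_0>0$ with the following property. Let $d\ge d_0$ and $0<\varepsilon<\varepsilon_0$, and let $K$ be the Euclidean unit ball of $\mathbb R^d$. For every randomized method using at most $\varepsilon^{-\alpha}$ evaluations, there is a mapping $\Phi:K\rightrightarrows K$, with nonempty compact values and Hausdorff–Lipschitz constant at most $1-2\varepsilon$, for which its output $x\in K$ satisfies*

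$$\operatorname{dist}(x,\Phi(x))\le2\varepsilon$$

*with probability less than $1/2$.*

*Proof.* Choose $J$ with $J/(J+21)>\alpha$, and put $L=\lfloor\varepsilon^{-1/(J+21)}\rfloor$. For small $\varepsilon$, we have $\varepsilon^{-\alpha}<L^J$. It suffices to treat $d=d_0=4n+1$, since larger dimensions follow by composition with an orthogonal projection. Set

$$\rho=L^{J+16},\qquad P=L\rho,\qquad\mu=(LP)^{-1},\qquad k=(1+\mu/9)^{-1}.$$

We work on the ball $K'$ of radius $2P$ and rescale at the end.

**The branches.** Index the standard basis $e_i$ of $\mathbb R^d$ by $\mathbb Z/d\mathbb Z$, and put

$$p_i=Pe_i,\qquad B_iq=\sum_{l=1}^nq_l(e_{i+2l-1}-e_{i+2l}).$$

Then $B_i^\top B_i=2I$. Given $i$ and $q\in\partial Q$, choose $l$ with $|q_l|=1$. Let $j=i+2l-1$ if $q_l=1$, and $j=i+2l$ otherwise. The range of $B_j$ is orthogonal to both $e_i$ and $e_j$. Hence

$$\langle B_iq-B_jq',e_j-e_i\rangle=1\quad\forall q'\in Q.\tag{3.4}$$

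For a route of the network, let $D_j$ be the field (2.3) with $B=B_j$. For a vector $c$ with $|c|\le1/L$, define

$$\Psi(x)=\begin{cases}x+\frac19(\mu p_i+c+B_iq),&|x-p_i|\le2\rho,\\[2pt] x+\frac19\big(\mu p_j+D_j(x-p_j)\big),&2\rho\le|x-p_j|\le3\rho.\end{cases}\tag{3.5}$$

All routes coincide for $t\le0$, so this definition depends neither on the route nor on the keys.

The mapping $\Psi$ is nonexpansive on each of its two pieces, by Lemma 2.3. For $x$ in the first piece and $x'$ in the second, write $\Psi(x')-\Psi(x)=x'-x+W$. Then $|W|\le C$, and (3.4) gives

$$\langle W,x'-x\rangle\le-\tfrac P9(1-C/L).$$

Thus $\Psi$ is nonexpansive on their union. For each $(i,q,c)$, fix an extension given by Lemma 2.1, independently of the keys.

For every route, modify this extension on $|x-p_j|<2\rho$ by using the second formula in (3.5). The modified mapping is locally nonexpansive, and hence nonexpansive on $\mathbb R^d$. Multiplying it by $k$ gives a $k$-contraction $\phi$, which we call a *branch* with *origin* $i$ and *target* $j$. Define

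$$\Phi(x)=\operatorname{cl}\{\operatorname{proj}_{K'}\phi(x):\phi\text{ a branch}\}.$$

This mapping has nonempty compact values and is $k$-Lipschitz for the Hausdorff metric. Also, $1-k\ge\mu/10\ge2\varepsilon$.

**What an evaluation reveals.** Outside the balls $|x-p_j|<2\rho$, the set $\Phi(x)$ is independent of the keys. Inside the $j$th ball, only branches with target $j$ depend on them.

Suppose that the route of such a branch has value $(a,q)$ with $q\in\partial Q$. Then the branch agrees at $x$ with a branch of origin $j$, obtained by taking this $q$ and $c=a\nabla t(x-p_j)$. This choice is allowed by Lemma 2.3. Consequently, $\Phi(x)$ is determined by the single query

$$V\big(t(x-p_j),B_j^\top(x-p_j)\big).$$

**Approximate fixed points.** Let $\phi$ have target $j$, and let $b_\infty$ be the final position of its route. By Lemma 3.4, $|b_\infty|\le CL^{J+9}$ and the $Z_J$-component of $b_\infty$ is $L\zeta^*$. For $|x-p_j|\le\rho$,

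$$\phi(x)-x=\tfrac k9\Big(B_j\Pi\big(b_\infty-B_j^\top(x-p_j)\big)-\mu(x-p_j)\Big).\tag{3.6}$$

Substitution shows that the fixed point of $\phi$ is $x^*=p_j+B_jb_\infty/(2+\mu)$, which lies in $K'$.

If $\operatorname{dist}(x,\Phi(x))<L^{-3}$, some branch satisfies $|\operatorname{proj}_{K'}\phi(x)-x|<L^{-3}$. Therefore

$$|x-x^*|\le L^{-3}/(1-k)\le10\rho/L.$$

It follows that $|x-p_j|\le\rho$ and $\phi(x)\in K'$. Since $\mu\rho=L^{-2}$, formula (3.6) forces the projection $\Pi(\cdot)$ in it to lie in $\operatorname{int}Q$. Hence

$$\|b_\infty-B_j^\top(x-p_j)\|_\infty<1.$$

The point $x$ determines $j$, and thus locates $L\zeta^*$ to within $1$. By Lemma 3.6, this has probability at most $C/L<1/2$ when averaged over the keys. The same bound therefore holds for some fixed choice of keys.

Finally, rescale $K'$ to the unit ball. The residual threshold becomes $L^{-3}/(2P)=\frac12L^{-J-20}>2\varepsilon$. $\square$

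**Theorem 3.8.** *For every $\alpha\in(0,1)$ there are $d_0$ and $\varepsilon_0>0$ such that the following holds for $d\ge d_0$ and $0<\varepsilon<\varepsilon_0$. On the systems (1.1) satisfying (H1)–(H4), with $X_1=\mathbb R^d$ and $X_2=\mathbb R$, every randomized method that succeeds with probability at least $1/2$ on each system needs more than $\varepsilon^{-\alpha}$ evaluations in the worst case. On the other hand, $\lceil2\varepsilon^{-1}\ln(2/\varepsilon)\rceil$ evaluations always suffice.*

*Proof.* Use the data of special case 2 with the mappings of Theorem 3.7. Take $\sigma_i=\tau_i=\beta_1=1$ and $k_1=1-2\varepsilon$. The other Lipschitz constants can be chosen positive and arbitrarily small, so (H1)–(H4) hold.

Project the first component of a successful output onto $K_1$. The resulting point is within $\varepsilon$ of a solution of (1.3), so its residual is at most $2\varepsilon$. Theorem 3.7 gives the lower bound, and Proposition 3.1 gives the upper bound. $\square$

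## 4. Commentaries

1. No method can replace the exponent $1$ in the complexity of the algorithm of [4] by a smaller exponent valid in all dimensions, even if its multiplicative constant depends arbitrarily on the dimension. The hard systems have linear single-valued data and only one nontrivial set-valued coupling.

2. Theorem 3.7 shows that the logarithmic bounds of [6–9] have no analogue for Nadler's theorem. Unlike [10], it keeps the dimension fixed as $\varepsilon\to0$. Unlike the completeness result of [11], it is an unconditional evaluation bound for the fixed Euclidean metric. It also applies to nonexpansive compact-valued mappings of the ball. For these, shrinking the values by the factor $1-\varepsilon$ and iterating gives residual $2\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations, so the exponent is again optimal over fixed dimensions.

3. The dimension used here satisfies $d_0\le4(J+1)(3J+16)^J+1$, where $J$ is any integer with $J/(J+21)>\alpha$. We have not determined the exact exponent in a given dimension, nor whether one dimension serves for all $\alpha<1$. The construction uses infinite, nonconvex values and gives no lower bound for finite-valued or convex-valued couplings.
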